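# Block Variable Selection in Multivariate Regression under Arbitrary Noise and Causal Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the nonzero blocks of a multivariate regression under the exact recovery condition. Lozano and Sindhwani gave a guarantee for Multivariate Group Orthogonal Matching Pursuit (MGOMP) with a fixed design and Gaussian noise. We show that an optimistic version of its selection rule needs neither assumption. It succeeds once every nonzero block has norm above $2\lambda/((1-\mu)\rho)$, where $\lambda$ bounds the correlation of the noise with a single input group and $\mu,\rho$ are the usual design constants. No procedure can lower this threshold, not even the constant 2. We then let the regressors depend arbitrarily on past Gaussian innovations, a model that contains those used for Granger causality. There we determine the minimax signal strength, up to constants, for all block dimensions and sparsity levels, and attain it in expected polynomial time.

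## 1 Introduction

A guarantee for variable selection says how strong a relevant input must be in order to be found. The answer depends on the geometry of the design and on the relation between the design and the noise. This paper connects two lines of work on these questions.

The first concerns *greedy selection*. Tropp's exact recovery condition [18] was carried over to noisy regression in [22, 7], to groups in [16], and to blocks of inputs and outputs by Lozano and Sindhwani [15]. Write $\theta$ for the smallest norm of a nonzero block. With $p$ inputs, $K$ outputs and unit noise, Theorem 1 of [15] asserts that MGOMP succeeds with probability $1-2\eta$ when
$$\theta>\frac{4\sqrt{pK\ln(2pK/\eta)}}{(1-\mu)\rho}.\tag{1}$$
Sharper Gaussian bounds hold under coherence assumptions [4, 2]. For $L$ orthogonal groups of dimension $d$, the optimal order of $\theta^2$ is $\sqrt{d\ln L}+\ln L$ [6]. These Gaussian results take the design to be independent of the noise.

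The second concerns *noise that depends on the design*. Suppose only that each input has correlation at most $\lambda$ with the noise, and that $s$ inputs are relevant. Guarantees for matching pursuit then require $\theta$ of order $\lambda\sqrt s$ [7, 21]. Those for the Lasso involve the $\ell_\infty$ operator norm of an inverse Gram matrix [19, 20], which can also be of order $\sqrt s$. Chen, Li, Tian and Zhu [9] reach $\theta\asymp\lambda$ through $\ell_\infty$ estimation, under an $\ell_\infty$ restricted isometry property. The factor $\sqrt s$ also appears with adaptively collected data, where it is unavoidable for estimating even one coefficient [12, 14]. The analyses of group selection for Granger causality in [5, 3] use stability or independent replicates.

We show that under the exact recovery condition this factor disappears from selection, although it remains in estimation. The idea is that a block can be hidden by the noise fitted on other blocks only if its regression on them has large coefficients. That is visible in the design alone, and the condition guarantees that the worst offender is relevant.

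Section 2 turns this into an algorithm with the exact threshold $2\lambda/((1-\mu)\rho)$. Section 3 treats Gaussian innovations with feedback. For $L\times M$ blocks of size $a\times b$ and $t=\ln(2LM/\eta)$, the minimax order of $\theta^2$ turns out to be
$$\Delta=a\min(sa,b)+a\sqrt{b\min(a,b)}+\sqrt{abt}+t.\tag{2}$$
This is always $O(ab+t)$, whereas (1) grows with the size $pK$ of the whole coefficient matrix. The last two terms are those of the orthogonal model. The first two are, to our knowledge, new.

## 2 Block Selection under Arbitrary Noise

Consider $Y=X\bar A+E$ with $n$ observations. The inputs form $L$ disjoint groups of size at most $a$, and the outputs form $M$ disjoint groups of size at most $b$. As in the theorem of [15], the loss is weighted by a positive definite matrix $C$ that is block diagonal over output groups, so the problem separates.

Fix an output group $O$ and multiply its columns of $Y,\bar A,E$ on the right by $C_{O,O}^{1/2}$. Keeping the letters $Y$ and $E$, we obtain
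$$Y=\sum_{j\in S}X_j\beta_j+E,\qquad \theta=\min_{j\in S}\|\beta_j\|_F .$$
Here $X_j$ holds the columns of input group $j$. Groups in $S$ are *good* and the others are *bad*. We write $|O|=b$, since all bounds are monotone in $b$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides an absolute constant.

For a matrix $B$ with row blocks $B_j$ and at most $a$ columns, let
$$\psi_k(B)=\max\Big\{\sum_j\|B_jV\|_F:\ V\text{ has }k\text{ columns},\ \|V\|_F\le1\Big\}.$$
The objective is a concave function of $VV^T$. Hence $\psi_k\le\psi:=\psi_a$ for all $k$, and $\psi$ is computed by convex programming. By duality, for matrices $N_j$ with $k$ columns,
$$\Big\|\sum_jB_j^TN_j\Big\|_F\le\psi_k(B)\max_j\|N_j\|_F.\tag{3}$$
The design constants are
$$\mu_X=\max_{g\notin S}\psi_b(X_S^+X_g),\qquad\rho_X=\lambda_{\min}(X_S^TX_S).$$
For $S=\emptyset$ we set $\mu_X=0$, $\rho_X=1$ and $\theta=\infty$. The exact recovery condition is $\mu_X<1$. This is the condition that the proof in [15] needs for its vectorized model. The statement there has $\psi_1$ in place of $\psi_b$, a difference we address in Section 2.3.

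### 2.1 Optimistic and Completed Matching Pursuit

Let $F$ be the set of selected groups, initially empty. Let $P_F$ project onto the span of $X_F$, and put $R=(I-P_F)Y$. MGOMP adds the group $g\notin F$ with the largest score $\|X_g^TR\|_F$ and stops when no score exceeds $\epsilon$. We modify it in two alternative ways.

**Optimistic Selection:** *Optimistic pursuit* uses the score
$$\phi_g=\max\big\{\|X_g^T(R+U)\|_F:\ U=P_FU,\ \|X_j^TU\|_F\le\lambda\text{ for all }j\in F\big\}.$$
Each candidate is thus judged under the most favorable fit on $F$ that satisfies the normal equations up to $\lambda$. The constraint is borrowed from the Dantzig selector [8], and the optimism from bandit algorithms [1]. Writing $B=X_F^+X_g$, we have
$$\phi_g=\max_{\|V\|_F\le1}\Big(\langle V,X_g^TR\rangle+\lambda\sum_{j\in F}\|B_jV\|_F\Big).$$
For $a=1$ this equals $\|X_g^TR\|_F+\lambda\|B\|_1$. For $b\ge a$ it is a concave maximization in $W=VV^T$, with first term $\operatorname{tr}[(R^TX_gWX_g^TR)^{1/2}]$.

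**Completion:** The second device is efficient for all $a$ and $b$. Call $F$ *complete* if $\psi(X_F^+X_g)\le2$ for every $g\notin F$. While $F$ is not complete, do the following.

1. Take $B=X_F^+X_g$ with $\psi(B)>2$, and a matrix $V$ attaining $\psi(B)$.
2. Draw $v=V\gamma$, with $\gamma$ standard Gaussian, until $\sum_j\|B_jv\|>\|v\|$.
3. Put $w_j=B_jv/\|B_jv\|$, with $0/0=0$, and $z=(X_F^+)^Tw$. Add a group $h$ maximizing $\|X_h^Tz\|$.

Step 2 is Gaussian rounding as in [17]. *Completed MGOMP* completes $F$ before each ordinary decision to select or stop. We regard convex programs as solved exactly.

**Lemma 1.** *Suppose that $\rho_X>0$, that $\psi_1(X_S^+X_g)<1$ for all bad $g$, and that $F\subseteq S$. Then each completion step adds a new good group and uses at most three draws in expectation.*

*Proof.* Concavity of the square root gives $\mathbb E\|B_jv\|\ge\sqrt{2/\pi}\,\|B_jV\|_F$, and $\mathbb E\|v\|^2=1$. Hence $\xi=\sum_j\|B_jv\|/\psi(B)-\|v\|/2$ has mean at least $\sqrt{2/\pi}-1/2$. Also $\xi\le\|v\|/2$. By Cauchy–Schwarz,
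$$\Pr(\xi>0)\ge4(\sqrt{2/\pi}-1/2)^2>1/3,$$
and a draw with $\xi>0$ is accepted.

For an accepted draw, $\|X_g^Tz\|=\|B^Tw\|>1$, while $\|X_j^Tz\|=\|w_j\|\le1$ for $j\in F$. So $h\notin F$. As $z\neq0$ lies in the span of $X_S$, inequality (3) shows that every bad group scores strictly less than the best good group. So $h\in S$. $\square$

### 2.2 Theoretical Performance Guarantees

The following result is deterministic. The design, the coefficients, the noise and the weight $C$ may depend on one another in any way. In particular, $C$ may be estimated from the same data.

**Theorem 1.** *Suppose that $\mu_X\le\mu<1$, $\rho_X\ge\rho>0$ and $\max_g\|X_g^TE\|_F\le\lambda$. Let $\epsilon\ge\frac{1+\mu}{1-\mu}\lambda$. Then optimistic pursuit selects only good groups, and the set $J$ of good groups that it misses satisfies*
$$\sum_{j\in J}\|\beta_j\|_F^2\le|J|\,(\epsilon+\lambda)^2/\rho^2 .$$
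*In particular, with the smallest allowed $\epsilon$ it returns exactly $S$ whenever*
$$\theta>\frac{2\lambda}{(1-\mu)\rho}.\tag{4}$$
*The same holds for completed MGOMP with $\epsilon+3\lambda$ in place of $\epsilon+\lambda$, and with $4-2\mu$ in place of $2$ in (4).*

*Proof.* We follow the induction of [18, 22]. Suppose that $F\subseteq S$ and that the largest score $\phi>\epsilon$ is attained by a bad group $g$ and a matrix $U$. Let $B=X_S^+X_g$. Since $(I-P_S)(R+U)=(I-P_S)E$,
$$X_g^T(R+U)=\sum_{j\in S}B_j^TX_j^T(R+U)+X_g^TE-\sum_{j\in S}B_j^TX_j^TE .$$
For $j\in S\setminus F$, maximality gives $\|X_j^T(R+U)\|_F\le\phi$. For $j\in F$, this norm is at most $\lambda\le\phi$. By (3), $\phi\le\mu\phi+(1+\mu)\lambda$, which contradicts $\phi>\epsilon$. Thus $F\subseteq S$ throughout.

For any $F\subseteq S$, put $J=S\setminus F$ and $Z_g=X_g^T(I-P_F)X_S\beta_S$. The matrix $(I-P_F)X_S\beta_S$ is a combination of the good groups whose coefficients on $J$ are the $\beta_j$. Therefore
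$$\rho\sum_{j\in J}\|\beta_j\|_F^2\le\|(I-P_F)X_S\beta_S\|_F^2=\sum_{j\in J}\langle\beta_j,Z_j\rangle\le\max_{j\in J}\|Z_j\|_F\sum_{j\in J}\|\beta_j\|_F.\tag{5}$$

Now let $F$ be the final set. The choice $U=P_FE$ is feasible in the definition of the score, because $X_j^TP_FE=X_j^TE$ for $j\in F$. It gives $X_j^T(R+U)=Z_j+X_j^TE$. Hence $\|Z_j\|_F\le\epsilon+\lambda$ on $J$, and the claim follows from (5) and Cauchy–Schwarz.

For completed MGOMP, the first paragraph with $U=0$ and Lemma 1 give $F\subseteq S$. At termination,
$$Z_j=X_j^TR-X_j^TE+(X_F^+X_j)^TX_F^TE$$
has norm at most $\epsilon+3\lambda$, by completeness and (3). Apply (5) again. $\square$

The next theorem shows that (4) is the exact minimax threshold.

**Theorem 2.** *Let $a,b\ge1$, $s\ge2$, $\mu\in[0,1)$, $\rho\in(0,1]$ and $\lambda>0$. There are two instances with the same data $(X,Y)$, orthonormal input groups and different supports of size $s$, both satisfying the hypotheses of Theorem 1 with $\theta=2\lambda/((1-\mu)\rho)$.*

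*Proof.* Take four groups with Gram matrix
$$X^TX=\begin{pmatrix}1&\mu\\ \mu&1\end{pmatrix}\otimes\begin{pmatrix}1&\rho-1\\ \rho-1&1\end{pmatrix}\otimes I_a .$$
Both $\{1,2\}$ and $\{3,4\}$ have $\mu_X=\mu$ and $\rho_X=\rho$. Let $\|V\|_F=\theta$, and let $\beta$ and $\beta'$ have blocks $(V,V,0,0)$ and $(0,0,V,V)$. Then
$$X^TX(\beta'-\beta)=(1-\mu)\rho\,(\beta'-\beta).$$
So $E=X(\beta'-\beta)/2$ has $\|X_g^TE\|_F=\lambda$ for all four groups, and $X\beta+E=X\beta'-E$. For $s>2$, append the same $s-2$ orthogonal good groups to both instances. $\square$

### 2.3 Examples and Comparison

**Selection without estimation:** Let $a=b=1$, let $f_1,\dots,f_{2m+1}$ be the standard basis, and let $u\in\{\pm m^{-1/2}\}^m$. With $\kappa=(1+1/m)^{-1/2}$, take the unit columns
$$x_i=\kappa(f_i+u_if_{m+1})\quad(i\le m),\qquad x_i=f_i\quad(i>m),\tag{6}$$
and $S=\{1,\dots,m+1\}$. Then $\mu_X=0$ and $\rho_X\ge\kappa^2(3-\sqrt5)/2>1/6$.

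The noise $E=\lambda\sqrt m\sum_{i\le m}u_if_i$ satisfies the hypothesis of Theorem 1. It equals $X_Sv$ for a vector with $v_{m+1}=-\lambda\sqrt m$. The pairs $(\beta,E)$ and $(\beta+2v,-E)$ give the same data. So even the sign of a coefficient of size $\lambda\sqrt{s-1}$ cannot be determined, and Theorem 1 cannot be obtained from an $\ell_\infty$ error bound.

**The condition as stated in [15]:** The constants $\psi_1$ and $\psi_b$ agree when $\min(a,b)=1$. In general $\psi_1<1$ is not enough for MGOMP. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$. Take three orthonormal good columns with $\beta_j=\theta u_j^T$, and an orthonormal bad group with $B_j=0.48\,u_j^T$. Then $\psi_1(B)=0.96$. Without noise, the good scores are $\theta$ and the bad score is $0.72\sqrt2\,\theta>\theta$. So the first selection is wrong with probability tending to one as $\theta\to\infty$.

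Completion also covers this weaker condition. Inequality (3) holds with operator norms and $\psi_1$. Run completed MGOMP with the score $\|X_g^TR\|$, let $\mu$ bound the $\psi_1$ constant, and let $\lambda$ bound $\max_g\|X_g^TE\|$. The same proof, with $\|Z_j\|_F\le\sqrt{\min(a,b)}\,\|Z_j\|$, gives exact recovery for
$$\theta>4\sqrt{\min(a,b)}\;\lambda/((1-\mu)\rho).$$
For fixed orthonormal groups and white Gaussian noise, $\lambda=\sqrt a+\sqrt b+\sqrt{2\ln(LM/\eta)}$ is valid with probability $1-\eta$ [10].

## 3 Granger Causality and Block Selection with Feedback

### 3.1 Model Formulation

The application in [15] regresses $G$ time series of dimension $b$ on $d$ lags of all the series, so that $L=M=G$ and $a=db$. The design is then built from past noise, and a fixed-design theorem does not apply.

We allow any such dependence. Let $(\mathcal F_i)$ be a filtration. Row $i$ of $X$ is $\mathcal F_{i-1}$-measurable, in which case we call $X$ *predictable*. Row $i$ of the error matrix is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$, and distributed as $N(0,\Sigma)$. The matrix $\bar A$ is deterministic, with at most $s$ good groups for each output group.

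The diagonal blocks of $\Sigma$ are known and invertible, and we take $C_{O,O}=\Sigma_{O,O}^{-1}$. Its other entries are unrestricted and unknown. After the reduction of Section 2, $E$ has $N(0,I_b)$ rows. Now $\theta$ denotes the minimum over all output groups.

We assume neither stationarity nor mixing. Input groups may be rescaled deterministically. The only requirement concerns the realized design, through the event
$$\mathcal H(\mu,\rho)=\{\|X_g\|\le1\text{ for all }g,\text{ and }\mu_X\le\mu,\ \rho_X\ge\rho\text{ for all output groups}\}.$$

**Centered Selection:** Let $\Delta_0$ be the sum of the last three terms of (2). *Centered pursuit* completes $F$ before each decision and uses the score
$$T_g=\|X_g^TR\|_F^2-b\,\|(I-P_F)X_g\|_F^2 .$$
It stops when no score exceeds $\delta=9c_1\Delta_0$, where $c_1$ is the constant of Lemma 3 below. It runs in expected polynomial time on $\mathcal H$ and needs no knowledge of $s$, $\mu$ or $\rho$.

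### 3.2 Theoretical Performance Guarantees

**Theorem 3.** *Let $\eta\in(0,1/2)$, $\mu<1$ and $\rho>0$. In each case below, the probability that $\mathcal H(\mu,\rho)$ occurs and the block support is not recovered exactly is at most $\eta$.*

*(a) Optimistic pursuit is run with $\lambda=\sqrt{ab}+\sqrt{2\ln(LM/\eta)}$ and $\epsilon=\frac{1+\mu}{1-\mu}\lambda$, and (4) holds.*

*(b) Centered pursuit is run, and $\theta\ge c_2\sqrt\Delta/((1-\mu)\rho)$ for an absolute constant $c_2$.*

The proof needs two concentration bounds. Write $q(W)=\|W^TE\|_F^2-b\|W\|_F^2$. The first bound extends the chi-square inequality of [13] to predictable matrices. Its upper tail uses the method of mixtures, as in [1].

**Lemma 2.** *Let $W$ be predictable, let $\Gamma\succeq0$ be deterministic and nonzero, and let $u>0$. For each sign,*
$$\Pr\big(W^TW\preceq\Gamma,\ \pm q(W)>2\|\Gamma\|_F\sqrt{2bu}+2\|\Gamma\|u\big)\le e^{-u}.$$
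*In particular, taking $\Gamma=I$,*
$$\Pr\big(\|X_g\|\le1,\ \|X_g^TE\|_F>\sqrt{ab}+\sqrt{2u}\big)\le e^{-u}.\tag{7}$$

*Proof.* Let $G_i$ and $N_i$ be the contributions of the first $i$ rows to $G=W^TW$ and $N=W^TE$. Set the rows of $W$ to zero from the first $i$ with $G_i\not\preceq\Gamma$. This preserves predictability, so we may assume $G\preceq\Gamma$.

For fixed $\Theta$, the variable $\exp(\langle\Theta,N\rangle-\frac12\operatorname{tr}\Theta^TG\Theta)$ has mean one. Average over independent $N(0,T)$ columns of $\Theta$, where $T=(vI-\Gamma)^{-1}$ and $v>\|\Gamma\|$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\operatorname{tr}N^T(G+T^{-1})^{-1}N\le b\ln\det(I+TG)+2u\le b\operatorname{tr}TG+2u .$$
Since $G+T^{-1}\preceq vI$ and $vT\preceq I+\Gamma/(v-\|\Gamma\|)$, this gives
$$q(W)\le b\|\Gamma\|_F^2/(v-\|\Gamma\|)+2uv.$$
Choosing the best $v$ proves the upper tail.

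For the lower tail, let $\varphi_V$ be the density of a matrix with independent $N(0,V)$ columns, and take $V=vI+\Gamma$ with $v>0$. By Gaussian convolution, $\varphi_{V-G_i}(N_i)$ is a martingale. So with probability at least $1-e^{-u}$,
$$\operatorname{tr}N^T(V-G)^{-1}N\ge-b\ln\det(I-V^{-1}G)-2u\ge b\operatorname{tr}V^{-1}G-2u .$$
Since $V-G\succeq vI$ and $vV^{-1}\succeq I-\Gamma/v$, we get $q(W)\ge-b\|\Gamma\|_F^2/v-2uv$. Choose the best $v$ again. $\square$

The second bound controls all complete sets at once, with no union bound over $F$.

**Lemma 3.** *There is an absolute constant $c_1$ such that the following holds outside an event of probability $\eta/(2M)$. If $\|X_g\|\le1$ for all $g$, then $|q(XD)|\le c_1\psi(D)^2\Delta_0$ for every matrix $D=(D_j)_{j\le L}$ with at most $a$ columns.*

*Proof.* Normalize $\psi(D)=1$ and put $N_j=X_j^TE$. Taking $V=D_j^T$ and then $V=I$ in the definition of $\psi$ gives
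$$\sum_{i,j}\|D_iD_j^T\|_F\le\sum_j\|D_j\|_F\le\sqrt a.\tag{8}$$
If $a>b$, then $\Delta_0\ge ab+t$. Inequalities (3) and (7) give $\|D^TX^TE\|_F\le\sqrt{ab}+\sqrt{2t}$, and (8) gives $b\|XD\|_F^2\le ab$. This settles that case, so assume $a\le b$.

*Pairs of groups.* Put $H_{ij}=N_iN_j^T-bX_i^TX_j$ and $u=\ln(8\cdot5^{a^2}L^2M/\eta)\lesssim a^2+t$. For a fixed matrix $U$ with singular value decomposition $P\Lambda Q^T$,
$$\langle U,H_{ij}\rangle=q(W_+)-q(W_-),\qquad W_\pm=\tfrac12(X_iP\pm X_jQ)\Lambda^{1/2}.$$
The matrices $W_\pm$ are predictable and $W_\pm^TW_\pm\preceq\Lambda$. The unit ball of the norm $\sqrt{bu}\,\|U\|_F+u\|U\|$ has a $\frac12$-net of size at most $5^{a^2}$. Applying Lemma 2 on this net shows that, outside an event of probability $\eta/(2M)$,
$$|\langle U,H_{ij}\rangle|\lesssim\sqrt{bu}\,\|U\|_F+u\|U\|\qquad\text{for all }i,j,U.\tag{9}$$

*Large singular values.* Split $N_j=N_j'+N_j''$, where $N_j''$ is the part of the singular value decomposition with singular values above $\sqrt{2b}$. Let $h=\|N_j''\|_F$ and let $U$ project onto the column space of $N_j''$. Then $b\|U\|_F^2=b\operatorname{tr}U\le h^2/2$, so $\langle U,H_{jj}\rangle\ge h^2/2$. By (9), $h^2\lesssim h\sqrt u+u$. Hence $\|N_j''\|_F\lesssim\sqrt u$.

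*The remainder.* Put $H_{ij}'=N_i'N_j'^T-bX_i^TX_j$, so that $\|H_{ij}'\|\le3b$. The difference $H_{ij}-H'_{ij}$ consists of two terms of Frobenius norm $O(\sqrt{bu})$ and one term of nuclear norm $O(u)$. So (9) holds for $H_{ij}'$ as well. Taking $U=H_{ij}'$ yields $\|H_{ij}'\|_F\lesssim\sqrt{bu}$.

Finally, let $A'=\sum_jD_j^TN_j'$ and $A''=\sum_jD_j^TN_j''$. By (8) and (3), $\|A'\|_F\le\sqrt{2ab}$ and $\|A''\|_F\lesssim\sqrt u$. Since
$$q(XD)=\sum_{i,j}\langle D_iD_j^T,H_{ij}'\rangle+2\langle A',A''\rangle+\|A''\|_F^2,$$
inequality (8) gives $|q(XD)|\lesssim\sqrt{abu}+u\lesssim\Delta_0$. $\square$

*Proof of Theorem 3.* Part (a) follows from (7), a union bound over the $LM$ blocks, and Theorem 1.

For (b), fix an output group and work on $\mathcal H$. Let the columns of $\Pi$ be an orthonormal basis of the row space of $\beta_S$. This space is deterministic and has dimension $r\le\min(sa,b)$. Apply (7) to $E\Pi$. Outside an event of probability $\eta/M$, the conclusion of Lemma 3 holds and
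$$\max_g\|X_g^TE\Pi\|_F\le\nu:=\sqrt{ar}+\sqrt{2t}.$$

Let $F\subseteq S$ be complete and $g\notin F$. Then $W_g=(I-P_F)X_g$ equals $XD$ for some $D$ with $\psi(D)\le3$. With $Z_g$ as in (5),
$$T_g=\|Z_g\|_F^2+2\langle Z_g,W_g^TE\rangle+q(W_g).$$
Since $Z_g=Z_g\Pi\Pi^T$, inequality (3) and Lemma 3 give
$$\big|T_g-\|Z_g\|_F^2\big|\le6\nu\|Z_g\|_F+\delta .$$

If $F=S$, all $Z_g$ vanish and the algorithm stops. Otherwise $\zeta=\max_{j\in S}\|Z_j\|_F$ is at least $\rho\theta$ by (5), and $\|Z_g\|_F\le\mu\zeta$ for bad $g$ by (3). The best good score is therefore at least $\zeta^2-6\nu\zeta-\delta$. Every bad score, and also the threshold $\delta$, is at most $\mu^2\zeta^2+6\nu\zeta+\delta$.

The first quantity exceeds the second when $(1-\mu)\zeta>12\nu+\sqrt{2\delta}$. This holds for large $c_2$, because $\nu^2+\delta\lesssim\Delta$. So a good group is added, and Lemma 1 keeps the next completion inside $S$. Induction and a union bound over output groups finish the proof. $\square$

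Part (a) contains the fixed-design setting of [15], and its threshold is always below (1). In the autoregressive application $a\ge b$, so $\Delta\asymp db^2+\ln(G/\eta)$ whatever the number of causes of each series.

On success, the final fit is least squares on the true support. For a deterministic design, a Gaussian union bound therefore also gives
$$\|\hat A-\bar A\|_{\max}\le\sqrt{2\max_k\Sigma_{kk}\,\ln(2N_0/\eta)/\rho}$$
outside a further event of probability $\eta$, where $N_0$ is the number of entries in good blocks.

### 3.3 Lower Bounds

We first show that MGOMP has to be modified.

**Proposition 1.** *There are predictable designs with $a=b=M=1$ and $L=2s-1$, satisfying $\mathcal H(0,1/6)$, on which $\theta\asymp\sqrt s$ and MGOMP with any stopping rule fails with probability tending to one as $s\to\infty$.*

*Proof.* Let $e_i$ be the noise entries, and use (6) with $u_i=\operatorname{sign}(e_i)/\sqrt m$. These values enter only row $m+1$, so the design is predictable. Take $\beta_i=2^im/\kappa$ for $i\le m$ and $\beta_{m+1}=\sqrt{2m/\pi}$. For $F\subseteq\{1,\dots,m\}$ we have $R_i=Y_i$ off $F\cup\{m+1\}$, and
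$$(1+|F|/m)R_{m+1}=\beta_{m+1}+e_{m+1}-\sum_{i\in F}u_ie_i+\sum_{i\le m,\ i\notin F}u_i2^im .$$

With probability tending to one, $\max_i|e_i|\le\ln m$. The largest unselected index $i\le m$ then scores $(1+o(1))2^im$, while indices above $m$ score $O(2^i\sqrt m\ln m)$. So the first $m$ steps select $\{1,\dots,m\}$. After that, $R_{m+1}=O_P(1)$, because $\sum_iu_ie_i$ has mean $\beta_{m+1}$ and variance below one. The largest bad score tends to infinity in probability, so the next selection is wrong. $\square$

On these designs Theorem 3 needs only $\theta$ of order $\sqrt{\ln s}$. We now show that its rate cannot be improved by any method.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let the groups have sizes exactly $a$ and $b$, and let $2\le s\le L$, $n\ge La$, $\Sigma=I$ and $\eta=1/4$. Every procedure misidentifies the block support with probability at least $1/4$ in some model of Section 3.1 in which $\theta^2\ge c\Delta$ and $\mathcal H(1/2,1/6)$ holds almost surely.*

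*Proof.* It suffices to find two mixtures of such models that share no block support and whose data laws are within total variation $1/2$. We do so for each of
$$\Delta_1=\sqrt{abt}+t,\qquad\Delta_2=a\min(sa,b),\qquad\Delta_3=a\sqrt{b\min(a,b)}.$$

**The term $\Delta_1$.** This is the standard second moment argument; see [6] for the rate. Take a fixed orthonormal design, and put $d=ab$ and $h=\ln(1+LM)$. Compare $\bar A=0$ with one uniformly chosen block having independent entries $\pm\theta/\sqrt d$. The chi-square divergence is
$$\frac{\cosh^d(\theta^2/d)-1}{LM}\le\frac{\exp\big(\min\{\theta^4/(2d),\theta^2\}\big)-1}{LM}.$$
For $\theta^2=\max(\sqrt{2dh},h)\asymp\Delta_1$ this is at most one, so the total variation is at most $1/2$.

**Conventions for the other terms.** When treating $\Delta_2$ or $\Delta_3$ we may assume that it exceeds $c_3\Delta_1$, for a large absolute constant $c_3$. An event is *likely* if its probability tends to one uniformly as $c_3\to\infty$. Conditioning a prior on a likely event changes total variation negligibly.

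We use the fact [10] that the singular values of a standard Gaussian $m\times r$ matrix, $r\le m$, lie within $\sqrt r+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

Only one output group carries signal. Unused input groups get orthonormal columns on rows of their own. The rows in use form two consecutive batches with noise $E_1$ and $E_2$. The design of the second batch depends on $E_1$ and on auxiliary randomness.

Both hypotheses include nuisance coefficients $\alpha$ with independent $N(0,\omega^2)$ entries, and we let $\omega\to\infty$. The blocks of $\alpha$ then exceed any fixed norm with probability tending to one. Moreover, if $(Z,W)$ is independent of $\alpha$, the total variation between $(Z,\alpha+W)$ and $(Z,\alpha)$ tends to zero. So an observation of the form $\alpha+W$ can be discarded.

**The term $\Delta_2$.** Let $m=\lfloor s/2\rfloor a$, which is large since $\Delta_2\le9m^2$. Use only $r=\min(b,\lfloor m/2000\rfloor)$ of the outputs, so that $ar\asymp\Delta_2$. For a symmetric $m\times m$ matrix $Q$ with spectrum in $[1,\sqrt3]$, take
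$$X^{(1)}=\frac12\begin{pmatrix}I\\-Q^{-1}\end{pmatrix},\qquad X^{(2)}=\frac12\begin{pmatrix}I\\Q\end{pmatrix},$$
each split into $\lfloor s/2\rfloor$ groups. Their coefficients are $\alpha$ and $2\beta$, with $\beta=0$ under the null hypothesis.

The two matrices are orthogonal to each other, and their squared singular values lie in $[1/3,1]$. So $\mathcal H$ holds under both hypotheses. After discarding $(X^{(1)})^+Y$, the data are $Q$ and
$$Y_1+QY_2=E_1+(I+Q^2)\beta+QE_2 .$$
We will choose $Q$ under the alternative so that $\tilde E=E_1+(I+Q^2)\beta$ is close in total variation to a standard Gaussian matrix. Under the null we draw $Q$ from its conditional law given $\tilde E$, evaluated at $E_1$. The two data laws are then at least as close.

Let $\vartheta=\sqrt m/50$ and $\beta=\vartheta O\binom{I_r}{0}$, with $O$ Haar orthogonal. The matrix $\Gamma=O^TE_1=\binom{\Gamma_1}{\Gamma_2}$, where $\Gamma_1$ is $r\times r$, is standard Gaussian and independent of $O$. Put
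$$G=\Gamma_2^T\Gamma_2,\qquad \Phi=3\vartheta(\Gamma_1+\Gamma_1^T)+9\vartheta^2I.$$
It is likely that $\|\Gamma_1\|\le\sqrt m/20$ and $G\succeq mI/4$. On this event $\|\Phi\|\le\vartheta\sqrt m/2=m/100$, and we define $D$ by
$$\Gamma_2+\vartheta D=\Gamma_2G^{-1/2}(G-\Phi)^{1/2}.$$
Off this event, set $D=0$. The standard bound $\|(G-\Phi)^{1/2}-G^{1/2}\|\le\|\Phi\|/\lambda_{\min}(G)^{1/2}$ gives $\|D\|\le1$. So we may define $Q$ by
$$I+Q^2=O\begin{pmatrix}3I&D^T\\D&3I\end{pmatrix}O^T .$$
Then $\tilde E=O\Gamma'$ with $\Gamma'=\binom{\Gamma_1+3\vartheta I}{\Gamma_2+\vartheta D}$. On the likely event, $\Gamma'^T\Gamma'=\Gamma^T\Gamma$. Given such a $\Gamma$, the matrix $O\Gamma'$ has the same law as $O\Gamma=E_1$, as required.

It remains to check the block norms. The matrix $\beta$ has the law of $\vartheta\,\Xi(\Xi^T\Xi)^{-1/2}$, with $\Xi$ standard Gaussian. Each block has $\|\Xi_j\|_F^2\ge ar/2$ except with probability $e^{-ar/16}$, and $ar\gtrsim c_3t$. Also $\|\Xi\|^2\le4m$ is likely. So it is likely that $\|\beta_j\|_F^2\gtrsim\Delta_2$ for all $j$.

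**The term $\Delta_3$.** If $a>b$ then $\Delta_3=\Delta_2$, so assume $a\le b$. Then $a\ge c_3$. For a small absolute constant $c_4$, put $\ell=\lfloor c_4a\rfloor$ and $\tau=c_4\sqrt{a/b}$. Let $U$ be an $a\times\ell$ matrix with orthonormal columns, and let $T=\binom{U^T}{0}$ be $a\times a$. Take the two groups
$$X_1=\frac1{\sqrt2}\begin{pmatrix}I\\T\end{pmatrix},\qquad X_2=\frac1{\sqrt2}\begin{pmatrix}0\\I\end{pmatrix},$$
with coefficients $\sqrt2\,\alpha$ and $\sqrt2\binom{\beta}{0}$, where $\beta$ is $\ell\times b$.

Here $X_1^+X_2=T^T/2$, and the joint Gram matrix has smallest eigenvalue $(3-\sqrt5)/4>1/6$. So $\mathcal H$ holds for both supports. Discard $Y_1=\alpha+E_1$. What remains is $U$ and $Y_2-TY_1$, whose joint law is determined by that of $(U,\beta-U^TE_1)$.

Under the alternative, let $U$ be uniform and independent of everything else, and let $\beta$ have independent $N(0,\tau)$ entries. Then $\beta-U^TE_1$ is independent of $U$ and has independent $N(0,1+\tau)$ entries.

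Under the null $\beta=0$, and we reproduce this law by feedback. Draw independently an $\ell\times b$ matrix $\Xi$ with $N(0,1+\tau)$ entries and Haar orthogonal matrices $O_1,O_2$. Put $\Gamma=O_1^TE_1O_2^T$, which is standard Gaussian and independent of these three. We claim it is likely that $\Gamma\Gamma^T$ has $\ell$ eigenvalues above, and $\ell$ below, the whole spectrum of $\Xi\Xi^T$.

To see this, let $\Lambda=(\Gamma\Gamma^T-bI)/\sqrt{ab}$. The following three events are likely.

- $\|\Lambda\|\le4$, by [10].
- $|\operatorname{tr}\Lambda|\le a/40$, since the trace has mean zero and variance 2.
- $\|\Lambda\|_F^2\ge a/2$, by Chebyshev's inequality. Indeed, for $i\ne j$ the variables $a\Lambda_{ij}^2$ have mean one and second moment at most 9, and they are independent for disjoint pairs.

On these events the absolute eigenvalues of $\Lambda$ sum to at least $a/8$. Its positive and negative parts therefore each have trace at least $a/20$. So at least $a/160$ eigenvalues exceed $1/40$, and as many lie below $-1/40$. By [10], it is also likely that $\|\Xi\Xi^T-bI\|\lesssim\sqrt{c_4ab}$. The claim follows for small $c_4$.

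Now pair the upper eigenvectors of $\Gamma\Gamma^T$ with the lower ones, as in the converse of the interlacing theorem [11]. In the plane of the $i$th pair, choose a unit vector whose Rayleigh quotient is the $i$th eigenvalue of $\Xi\Xi^T$. Rotating these $\ell$ vectors gives a matrix $U_0$ with orthonormal columns and $U_0^T\Gamma\Gamma^TU_0=\Xi\Xi^T$. Off the likely event, choose $U_0$ arbitrarily.

Set $U=O_1U_0$, so that $U^TE_1=U_0^T\Gamma O_2$. Given $(\Gamma,\Xi)$ in the likely event, $U$ is uniform and independent of $-U^TE_1$, which has the law of $\Xi O_2$. This matches the alternative. Finally, under the alternative it is likely that $\|\beta\|_F^2\ge\tau\ell b/2\gtrsim\Delta_3$. $\square$

For one output and a large input group, Theorem 4 shows that feedback raises the required $\theta^2$ from the orthogonal rate $\sqrt{at}+t$ to $a+t$. For single inputs and a large output group, the rate is $\min(s,b)+\sqrt{bt}+t$.

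## 4 Conclusion and Perspectives

Under the exact recovery condition, the block support can be recovered at signal levels where the coefficients cannot be estimated. For noise with bounded correlations we obtained the exact threshold $2\lambda/((1-\mu)\rho)$. For Gaussian innovations with arbitrary feedback we obtained the minimax order (2), for any fixed $\mu\in[1/2,1)$ and $\rho\in(0,1/6]$. Both results use the condition as information about the support, so neither protects against false selections when it fails.

Several questions remain open. The lower bounds use general feedback, and time-invariant autoregressions may allow a smaller rate. We have not determined the sharp dependence on $\mu$ and $\rho$ in the Gaussian model. Our procedures also tolerate noise correlation across output groups without exploiting it.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

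[2] C. Amiraz, R. Krauthgamer and B. Nadler. Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. arXiv:1905.12347.

[3] S. Basu, A. Shojaie and G. Michailidis. Network Granger causality with inherent grouping structure. *JMLR*, 2015.

[4] Z. Ben-Haim and Y. C. Eldar. Near-oracle performance of greedy block-sparse estimation techniques from noisy measurements. *IEEE J. Sel. Topics Signal Process.*, 2011.

[5] A. Bolstad, B. Van Veen and R. Nowak. Causal network inference via group sparse regularization. *IEEE Trans. Signal Process.*, 2011.

[6] C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 2023.

[7] T. T. Cai and L. Wang. Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inform. Theory*, 2011.

[8] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 2007.

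[9] Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. *COLT*, 2026. arXiv:2602.16568.

[10] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[11] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 1957.

[12] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[14] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

[15] A. C. Lozano and V. Sindhwani. Block variable selection in multivariate regression and high-dimensional causal inference. *NIPS*, 2010.

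[16] A. C. Lozano, G. Swirszcz and N. Abe. Grouped orthogonal matching pursuit for variable selection and prediction. *NIPS*, 2009.

[17] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[18] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 2004.

[19] J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory*, 2006.

[20] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 2009.

[21] J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo. A sharp condition for exact support recovery with orthogonal matching pursuit. *IEEE Trans. Signal Process.*, 2017.

[22] T. Zhang. On the consistency of feature selection using greedy least squares regression. *JMLR*, 2009.
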